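# Chebyshev Consensus with Almost Symmetric Switching Weights: An Exact Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how far the convergence of the Chebyshev consensus algorithm under switching topologies extends to non-symmetric weights. The algorithm has two parameters, $\lambda_m<\lambda_M$. For equal-neighbor weights and $\Delta\ge2$, we prove that it converges on all sequences of connected graphs with degrees at most $\Delta$, for all network sizes, if and only if $\lambda_M\le 1/(\Delta+1)$. On $\Delta$-regular graphs, where these weights are symmetric, $-\lambda_m=\lambda_M<1/\sqrt{\Delta+1}$ is enough. On large networks with worst-case switching, the whole range between the two bounds is lost if a single link may be missing, however rarely. The same construction gives an exact stability criterion for time-invariant linear protocols with scalar messages, one integrator of positive gain, and otherwise stable modes. In the intermediate range of parameters we prove, with matching bounds, that the tolerable asymmetry is of the order of the square root of the spectral gap. Finally, when the degrees are unrestricted, no positive bound on the moduli of the nontrivial eigenvalues guarantees convergence for any $\lambda_M>0$.

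## I. Introduction

Adding memory to a consensus iteration is one of the cheapest ways to make it faster. The agents send the same messages as before, and only the local update changes. Recurrences with fixed gains are studied in [2], [3], and Montijano, Montijano and Sagüés [1] use the recurrence of the Chebyshev polynomials.

The work in [1] also proves convergence under switching topologies, for symmetric weights that satisfy an eigenvalue condition. However, the fastest weights in its fixed-topology experiments are the equal-neighbor ones, which are not symmetric. For non-symmetric switching, [1] indicates that the condition acquires an unspecified factor $K\ge1$ and that convergence remains possible. The admissible parameters are not identified.

For iterations without memory, symmetry is not needed for convergence [4], [5]. Its absence can only cost time. With equal-neighbor weights, changing degrees can make the convergence time exponential [6], as happens for random walks on dynamic graphs [7].

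For iterations with memory, two kinds of sufficient conditions are known. Some works change variables to obtain nonnegative matrices [8], which needs no symmetry. Others apply the circle criterion to symmetric couplings [9]. On the negative side, resonant link failures can destabilize polynomial filters [10], and higher-order protocols can lose stability on large fixed networks [11]. The limits of acceleration on time-varying networks are studied in [12]–[14] for symmetric matrices. To our knowledge, it was not known which kind of sufficient condition describes networks that are *almost* symmetric.

In this paper we show that, uniformly in the size of the network, it is exactly the first kind. Let $\epsilon$ be the lower bound on the self-weights.

- The algorithm converges for all non-degenerate connected switching weights if and only if $\lambda_M\le\epsilon$. Above this value it can diverge exponentially on connected regular graphs whose weights are symmetric except for one entry. That entry may be perturbed by an arbitrarily small amount, at arbitrarily distant iterations. A missing link with equal-neighbor weights has the same effect.
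- Let $\lambda_M>\epsilon$, and suppose that the circle criterion holds strictly. Then the largest relative asymmetry tolerated by all networks with spectral gap $\gamma$ is of order $\sqrt\gamma$ as $\gamma\to0$.
- For every $\lambda_M>0$, equal-neighbor weights can produce divergence while all the nontrivial eigenvalues are arbitrarily close to zero.

The sufficient conditions use the known techniques mentioned above. Our main contribution is the constructions showing that they cannot be improved.

Section II recalls the algorithm, and Section III places it in a general class of protocols. Section IV gives the exact threshold and Section V the tolerable asymmetry. An example and the conclusions follow in Sections VI and VII. The three constructions are in the Appendix.

## II. Background on Chebyshev Consensus

Let $T_n$ and $U_n$ be the Chebyshev polynomials of the first and second kind. Given $-1<\lambda_m<\lambda_M<1$, put
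$$c=\frac{2}{\lambda_M-\lambda_m},\qquad d=\frac{\lambda_M+\lambda_m}{\lambda_M-\lambda_m},\qquad \tau=c-d-\sqrt{(c-d)^2-1}\in(0,1),$$
and $t_n=T_n(c-d)=(\tau^n+\tau^{-n})/2$. For $N\ge2$ agents, the algorithm of [1] is
$$
\begin{aligned}
t_1\mathbf x(1)&=(c\mathbf A(1)-d\mathbf I)\mathbf x(0),\\
t_n\mathbf x(n)&=2t_{n-1}(c\mathbf A(n)-d\mathbf I)\mathbf x(n-1)-t_{n-2}\mathbf x(n-2),\quad n\ge2 .
\end{aligned}\tag{1}
$$

**Assumption 2.1 (Weights).** The matrices $\mathbf A(n)$ are nonnegative and row stochastic, and $a_{ii}(n)\ge\epsilon$ for a fixed $\epsilon\in(0,1)$.

With the *equal-neighbor weights* of an undirected graph, an agent of degree $d_i$ gives weight $1/(d_i+1)$ to itself and to each neighbor. If the degrees are at most $\Delta$, Assumption 2.1 holds with $\epsilon=1/(\Delta+1)$.

An iteration *reaches consensus* if all its components converge to a common limit. It *diverges exponentially* if, for some initial condition,
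$$\limsup_{n\to\infty}\Big(\max_i x_i(n)-\min_i x_i(n)\Big)^{1/n}>1 .$$

Consider symmetric non-degenerate weights on connected graphs, with nontrivial eigenvalues in $[\lambda_{\min},\lambda_{\max}]$. It is proved in [1] that (1) reaches consensus if
$$\Big(\xi+\sqrt{\xi^2+1}\Big)\tau<1,\qquad \xi=\max\{|c\lambda_{\max}-d|,\ |c\lambda_{\min}-d|\}.\tag{2}$$
For $\lambda_m=-\lambda_M$ and the interval $[-\lambda,\lambda]$, this reads $\lambda_M^2+\lambda^2<1$.

## III. The Algorithm as a Linear Protocol with Memory

Our main construction applies to recurrences of any order. Let agent $i$ keep a finite-dimensional state $\mathbf s_i$, transmit the scalar $z_i=\mathbf f^\top\mathbf s_i$, and update
$$\mathbf s_i(n+1)=\mathbf F\mathbf s_i(n)+\mathbf b\,u_i(n),\qquad u_i(n)=\sum_j a_{ij}(n+1)\big(z_j(n)-z_i(n)\big).\tag{3}$$

**Assumption 3.1 (Protocol).** The matrix $\mathbf F$ has the algebraically simple eigenvalue $1$, and its other eigenvalues have modulus less than $1$. The corresponding right and left eigenvectors satisfy $\mathbf f^\top\mathbf e=\mathbf w^\top\mathbf e=1$, and $g=\mathbf w^\top\mathbf b>0$.

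An agent is *at rest at the value $x$* if its state is $x\mathbf e$. We allow any initialization of the form
$$\mathbf s_i(1)=x_i(0)\,\mathbf e_0+\mathbf b\,[(\mathbf A(1)-\mathbf I)\mathbf x(0)]_i,\qquad \mathbf w^\top\mathbf e_0=1.\tag{4}$$
Starting at rest corresponds to $\mathbf e_0=\mathbf e$. Consensus and divergence of (3) refer to $\mathbf z$. The powers of $\mathbf F$ are bounded and the inputs depend only on differences. Therefore exponential growth of the state implies exponential divergence.

The key quantity is the *pulse response*
$$h_k=(1-\epsilon)\,\mathbf f^\top\big(\mathbf F-(1-\epsilon)\mathbf b\mathbf f^\top\big)^{k-1}\mathbf b,\qquad k\ge1.\tag{5}$$
Take an agent with self-weight $\epsilon$, at rest at $1$. If its neighbors transmit $0$ in one iteration and $1$ in the next $k-1$, its value becomes $1-h_k$. A negative $h_k$ is thus an overshoot.

**Lemma 3.2.** For algorithm (1), the vectors $\mathbf z(n)=(1+\tau^{2n})\mathbf x(n)$ follow a protocol (3)–(4) that satisfies Assumption 3.1. Its pulse response is nonnegative if and only if $\lambda_M\le\epsilon$.

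*Proof.* Let $\beta=\tau^2$ and $\alpha=2c\tau$. We have $\mathbf z(n)=2\tau^nt_n\mathbf x(n)$ and $2\tau(c-d)=1+\beta$. Hence
$$\mathbf z(n+1)=(1+\beta)\mathbf z(n)-\beta\mathbf z(n-1)+\alpha\mathbf u(n),\qquad n\ge1.\tag{6}$$
This is (3)–(4) with $\mathbf s_i(n)=(z_i(n),z_i(n-1))^\top$ and
$$\mathbf F=\begin{pmatrix}1+\beta&-\beta\\1&0\end{pmatrix},\quad \mathbf b=\binom{\alpha}{0},\quad \mathbf f=\binom10,\quad \mathbf e=\binom11,\quad \mathbf w=\frac1{1-\beta}\binom{1}{-\beta},\quad \mathbf e_0=\binom{1+\beta}{2}.$$
In particular $g=\alpha/(1-\beta)$. Formula (5) gives
$$h_k=(1-\epsilon)\,\alpha\,\tau^{k-1}U_{k-1}(c\epsilon-d).$$
If $\lambda_M\le\epsilon$, then $c\epsilon-d\ge1$ and every $h_k$ is positive. Otherwise there are two cases. If $c\epsilon-d<0$, then $h_2<0$. If $c\epsilon-d=\cos\vartheta$ with $0<\vartheta\le\pi/2$, then $h_k$ has the sign of $\sin k\vartheta$, which is negative for some $k$. ∎

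We will build unstable networks by relabeling the agents at random and following the expected state. The next lemma removes the randomness. It combines the standard convexity property of the joint spectral radius [15] with the theorem of Berger and Wang [16]. By that theorem, a finite set of matrices with joint spectral radius greater than $1$ has a product with spectral radius greater than $1$.

**Lemma 3.3 (From random to periodic switching).** Let the weight matrices be drawn in independent blocks: an initial block of length $n_0\ge1$, followed by identically distributed blocks of length $\ell$. Suppose that each block has finitely many possible values and that, for some $\mathbf x(0)$,
$$\limsup_{j\to\infty}\|\mathbb E\,\mathbf s(n_0+j\ell)\|^{1/j}>1 .$$
Then the protocol diverges exponentially for some eventually periodic sequence of possible blocks.

*Proof.* Let $\mathcal M$ be the set of possible transition matrices of a repeated block, and let $\bar\Phi$ be their mean. Some possible value $\mathbf s_0$ of $\mathbf s(n_0)$ satisfies $\limsup\|\bar\Phi^j\mathbf s_0\|^{1/j}>1$.

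Let $W$ be the span of the vectors $\Psi\mathbf s_0$, where $\Psi$ runs over the products of elements of $\mathcal M$, including the empty product. This subspace is invariant under $\mathcal M$. Since $\bar\Phi^j$ is a convex combination of products of length $j$, the joint spectral radius on $W$ exceeds $1$.

Some product $\Phi$ therefore has an eigenvalue $\mu$ on $W$ with $|\mu|>1$. A corresponding left eigenvector is nonzero on some $\Psi\mathbf s_0$, and then $\Phi^j\Psi\mathbf s_0$ grows exponentially. ∎

## IV. Analysis with a Single Defect

We begin with the sufficient condition. The proof is a change of variables of the kind used in [8].

**Proposition 4.1 (Convergence without symmetry).** Let Assumption 2.1 hold, with the nonzero weights bounded away from zero. Suppose that, for some $B$, the union of the graphs of any $B$ consecutive iterations is strongly connected. If $\lambda_M\le\epsilon$, then (1) reaches consensus.

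*Proof.* The matrix $\mathbf S(n)=(\mathbf A(n)-\lambda_M\mathbf I)/(1-\lambda_M)$ is stochastic, and $c\mathbf A(n)-d\mathbf I=\mathbf I+(c-d-1)\mathbf S(n)$. Define
$$\mathbf p(n)=\frac{t_n\mathbf x(n)-t_{n-1}\mathbf x(n-1)}{t_n-t_{n-1}},\qquad \zeta_n=\frac{t_n-t_{n-1}}{t_{n+1}-t_n},\qquad \zeta_n'=\frac{t_n}{t_{n+1}} .$$
For $n\ge1$, (1) becomes
$$\mathbf p(n+1)=\zeta_n\mathbf p(n)+(1-\zeta_n)\mathbf S(n+1)\mathbf x(n),\qquad \mathbf x(n+1)=\zeta'_n\mathbf x(n)+(1-\zeta'_n)\mathbf p(n+1).$$
Both coefficients lie in $(0,1)$ and tend to $\tau$. Thus $(\mathbf x,\mathbf p)$ evolves by stochastic matrices of order $2N$.

For some fixed $\eta>0$, the following entries are at least $\eta$: the diagonal, the weight of $p_i$ in $x_i$, and the weights of $x_j$ in $x_i$ and $p_i$ whenever $j\ne i$ and $a_{ij}>0$. Over $B$ iterations these entries form a strongly connected graph. Every product of $2NB$ consecutive matrices therefore has all its entries at least $\eta^{2NB}$. The intervals spanned by the components are nested, and their lengths decrease geometrically. ∎

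We now show that the smallest departure from symmetry makes this condition necessary. Fix $\Delta\ge2$ and put $a=(1-\epsilon)/\Delta$. A *regular matrix* has self-weights $\epsilon$ and weight $a$ on every link of a connected $\Delta$-regular graph. We consider two types of *defect* in such a matrix.

- *Weak weight.* For a fixed $\delta\in(0,1]$, one off-diagonal entry $a_{ij}=a$ is replaced by $(1-\delta)a$, and the difference is added to $a_{ii}$. The case $\delta=1$ is one lost message.
- *Missing link.* Here $\epsilon=1/(\Delta+1)$. One link is removed, leaving the graph connected, and the equal-neighbor weights of the new graph are used.

**Theorem 4.2 (Dichotomy).** Let a protocol (3)–(4) satisfy Assumption 3.1.

1. Suppose that $h_k\ge0$ for all $k$ and that the agents start at rest. Then, for all weights satisfying Assumption 2.1, every $z_i(n)$ lies between the smallest and the largest initial value.
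2. Suppose that $h_r<0$ for some $r$. Fix $\Delta\ge2$, a type of defect and an integer $J\ge1$. Then the protocol diverges exponentially for some $N$ and some eventually periodic sequence of matrices, each of which is regular or has one defect. Defective iterations are at least $J$ iterations apart.

*Proof.* See Appendix A. ∎

The idea of the second part is the following. With symmetric weights, the overshoot of one agent is paid for by losses of the agents that produced it. Repeated defects make some groups of agents count exponentially more than others in the final value. We create the overshoot in a group that hardly counts and deliver it to the group that counts most.

**Corollary 4.3 (Exact threshold).** Let $\Delta\ge2$. With equal-neighbor weights, algorithm (1) reaches consensus for all $N$, all initial conditions and all sequences of connected graphs with degrees at most $\Delta$ if and only if
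$$\lambda_M\le\frac1{\Delta+1}.$$
Moreover, for every $\epsilon\in(0,1)$, the conclusion of Proposition 4.1 fails for every pair of parameters with $\lambda_M>\epsilon$.

*Proof.* Combine Lemma 3.2, Proposition 4.1 and Theorem 4.2. Use missing links for the first statement and weak weights for the second. ∎

The networks in Theorem 4.2 have a small spectral gap. One could hope that good eigenvalues compensate for the lack of symmetry, as (2) suggests. Without a bound on the degrees they do not.

**Theorem 4.4 (Eigenvalues are not enough).** Let $\lambda_M>0$ and $0<\lambda<1$. There is an eventually periodic sequence of connected undirected graphs on which (1), with equal-neighbor weights, diverges exponentially, although all the nontrivial eigenvalues of every $\mathbf A(n)$ lie in $[-\lambda,\lambda]$.

*Proof.* See Appendix B. ∎

**Remark 4.5.** For $-\lambda_m=\lambda_M=\lambda\to0$, the left side of (2) tends to zero. Hence the factor $K$ proposed in [1] cannot be replaced by any absolute constant, even for equal-neighbor weights.

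## V. Analysis with a Bounded Asymmetry

We now ask how much asymmetry a network of given connectivity can tolerate. We say that $\mathbf A$ has *asymmetry at most* $\delta\le1/2$ if $a_{ji}\ge(1-\delta)a_{ij}$ for all $i\ne j$. Let $\tilde{\mathbf z}$ denote $\mathbf z$ minus its average. We say that $\mathbf A$ has *gap at least* $\gamma>0$ if
$$\mathcal D(\mathbf z):=\frac12\sum_{i,j}a_{ij}(z_i-z_j)^2\ge\gamma\|\tilde{\mathbf z}\|_2^2\qquad\text{for all }\mathbf z.$$
For symmetric matrices the best $\gamma$ is $1-\lambda_2$. Finally, let
$$\theta=g\,\frac{1+\beta}{1-\beta}=\frac12\left(\frac1{1-\lambda_M}+\frac1{1-\lambda_m}\right).$$

**Theorem 5.1 (Tolerance to asymmetry).** Let all the matrices satisfy Assumption 2.1 and have asymmetry at most $\delta$ and gap at least $\gamma$. Then (1) reaches consensus if
$$(1-\epsilon)\theta+\delta\sqrt{2/\gamma}<1.\tag{7}$$

*Proof.* Put $\mathbf y(n)=(\mathbf z(n)-\beta\mathbf z(n-1))/(1-\beta)$ and $\mathbf v=\mathbf y-\mathbf z$. By (6), one iteration maps $\mathbf y$ to $\mathbf y+g\mathbf u$ and $\mathbf v$ to $\beta(\mathbf v+g\mathbf u)$. Let $V=\|\tilde{\mathbf y}\|^2+\beta^{-1}\|\tilde{\mathbf v}\|^2$. Expanding the squares gives
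$$V(n+1)-V(n)=2g\,\tilde{\mathbf z}^\top\mathbf u+g\theta\|\tilde{\mathbf u}\|^2-\frac{1-\beta^2}{\beta}Z,\qquad Z=\Big\|\tilde{\mathbf v}-\frac{\beta g}{1-\beta}\tilde{\mathbf u}\Big\|^2 .$$
By the Cauchy–Schwarz inequality, $\|\tilde{\mathbf u}\|^2\le\|\mathbf u\|^2\le2(1-\epsilon)\mathcal D$.

Split the weights into their symmetric and antisymmetric parts. The symmetric part contributes $-\mathcal D$ to $\tilde{\mathbf z}^\top\mathbf u$. Since $|a_{ij}-a_{ji}|/2\le\delta a_{ij}$, the antisymmetric part contributes at most
$$\delta\sum_{i,j}a_{ij}|\tilde z_i|\,|z_j-z_i|\le\delta\|\tilde{\mathbf z}\|\sqrt{2\mathcal D}\le\delta\sqrt{2/\gamma}\;\mathcal D .$$
Under (7), $V$ thus decreases by at least a fixed positive multiple of $\mathcal D+Z$.

The quantity $\mathcal D+Z$ bounds $\|\tilde{\mathbf z}\|^2$, $\|\mathbf u\|^2$ and $\|\tilde{\mathbf v}\|^2$ up to constants, and hence it bounds $V$. Therefore $V$ and $\mathbf u$ decay geometrically. It follows that $\mathbf v\to0$ and that $\mathbf y$ converges to a multiple of $\mathbf 1$. So do $\mathbf z$ and $\mathbf x$. ∎

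For $\delta=0$ this is an instance of the circle criterion; compare [9]. If $\lambda_m=-\lambda_M$, then $\theta=1/(1-\lambda_M^2)$, and we obtain the counterpart of Corollary 4.3.

**Corollary 5.2.** With equal-neighbor weights, (1) reaches consensus on every sequence of connected $\Delta$-regular graphs if $-\lambda_m=\lambda_M<1/\sqrt{\Delta+1}$.

The dependence on $\gamma$ in (7) has the best possible order, even on paths.

**Theorem 5.3 (The tolerance is sharp).** Let $\lambda_M>\epsilon$ and $(1-\epsilon)\theta<1$. There is a constant $C_*=C_*(\epsilon,\lambda_m,\lambda_M)$ with the following property. For every sufficiently large even $N$, algorithm (1) diverges exponentially for an eventually periodic sequence of matrices that

- satisfy Assumption 2.1,
- are supported on paths through the $N$ agents, with all link weights at least $(1-\epsilon)/8$, and
- have asymmetry at most $C_*/N$.

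*Proof.* See Appendix C. ∎

**Remark 5.4.** The algebraic connectivity of a path is at least $4/N^2$, so these matrices have gap at least $(1-\epsilon)/(2N^2)$. By Theorem 5.1, all such sequences give consensus when
$$\delta<\frac{\big(1-(1-\epsilon)\theta\big)\sqrt{1-\epsilon}}{2N}.$$
The critical asymmetry is therefore $\Theta(1/N)$ on these paths. Over all networks with gap at least $\gamma$ it is $\Theta(\sqrt\gamma)$ as $\gamma\to0$. The constants depend on $\epsilon$, $\lambda_m$ and $\lambda_M$.

## VI. Illustrative Example

Consider agents that form a ring at each iteration, in an order that may change. They use equal-neighbor weights and $\lambda_M=-\lambda_m=1/2$. Condition (2) proves convergence for $N\le9$. Since $1/2<1/\sqrt3$, Corollary 5.2 proves it for every $N$.

Now allow the ring to open into a path at most once every $J$ iterations. Here $\epsilon=1/3$, $\tau=2-\sqrt3$ and $U_3(2/3)=-8/27$, so that
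$$h_4=-\tfrac{64}{81}\tau^4\approx-0.004 .$$
By Theorem 4.2, for every $J$ there is a network of this kind on which the algorithm diverges exponentially. On the same sequence of graphs, the iteration $\mathbf x(n)=\mathbf A(n)\mathbf x(n-1)$ converges. So does (1) for every $\lambda_M\le1/3$.

Two points delimit the meaning of these results.

- *Worst-case switching.* The sequences are adversarial, and Lemma 3.3 gives no bound on their period. We make no claim about typical behavior under independent link failures or random motion.
- *Size of the network.* The networks of Theorem 4.2 are very large, and they grow as the defects become weaker or rarer. For weak weights, Theorem 5.1 shows that some growth is unavoidable when $(1-\epsilon)\theta<1$.

## VII. Conclusions

We have found the exact set of parameters for which Chebyshev consensus converges under non-symmetric switching weights on networks of every size. It is $\lambda_M\le\epsilon$, the range in which the algorithm can be rewritten with convex combinations. Symmetric weights allow a larger set, but one occasional defect is enough to lose all the additional parameters. Where the circle criterion holds strictly, these parameters survive up to an asymmetry of the order of the square root of the spectral gap, and this order cannot be improved.

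## Appendix

### A. Proof of Theorem 4.2

**Part 1.** Consider the formal power series
$$H(t)=\sum_{k\ge1}h_kt^k,\qquad \Gamma(t)=(1-\epsilon)\sum_{k\ge1}\mathbf f^\top\mathbf F^{k-1}\mathbf b\;t^k .$$
The feedback identity $H=\Gamma/(1+\Gamma)$ gives $\Gamma=H+H^2+\cdots$. All the coefficients are nonnegative, and $\Gamma(t)<\infty$ for $0<t<1$. Hence $H(t)<1$ there, and $\sum_kh_k\le1$.

Let $\mathbf y(n)=(\mathbf A(n+1)-\epsilon\mathbf I)\mathbf z(n)/(1-\epsilon)$. Its entries are convex combinations of those of $\mathbf z(n)$, and $u_i=(1-\epsilon)(y_i-z_i)$. Solving (3) from rest,
$$z_i(n)=\sum_{k=1}^nh_k\,y_i(n-k)+\Big(1-\sum_{k=1}^nh_k\Big)x_i(0).$$
The claim follows by induction.

**Part 2.** As in the examples of [6], [7], we keep the shape of the graph and move the agents on it. The construction uses integers $k,R,L,m,\nu$, chosen in this order.

*Step 1: The graph and the groups.* A *bead* is the complete graph on $\Delta+1$ vertices with one link removed. The two ends of that link are its *ports*, and its other vertices are *inner*. Arrange beads in a cycle, joining a port of each bead to a port of the next, with every port used once. The resulting graph is connected and $\Delta$-regular. It remains connected if one joining link is removed.

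Divide the agents into groups, ordered cyclically. The *main groups* are $G_0,\dots,G_k,Y$. Between any two consecutive main groups there are $L-1$ *buffer groups*. Group $I$ has $m_I\nu$ agents, where $\nu$ is a multiple of $\Delta+1$, $m_Y=m$, and $m_I=1$ otherwise. Each group owns an arc of consecutive beads of its size.

In a *plain* iteration, every agent is somewhere in the arc of its group. An *exchange* between two main groups differs in one respect: one agent of each group, called a visitor, occupies an inner vertex in the middle of the arc of the other. This creates $2\Delta$ links between the two groups.

A *defective exchange* between $G_{j-1}$ and $G_j$ is defined as follows. Let $p$ be the total weight that $G_j$ gives to $G_{j-1}$, and $p'$ the total weight in the opposite direction.

- For a weak weight, we reduce one weight of the visitor from $G_{j-1}$. Then $p=2\Delta a$ and $p'=(2\Delta-\delta)a$.
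- For a missing link, we remove a joining link at the bead that hosts this visitor. The affected port now gives the visitor weight $1/\Delta$. Then $p=(2\Delta-1)a+1/\Delta$ and $p'=2\Delta a$.

In both cases $p>p'>0$.

*Step 2: One round.* A round has $\ell=r+1+RkJ$ iterations.

1. First there is an exchange between $G_k$ and $Y$. The visitor from $G_k$ is called the *courier*.
2. Then there are $r-1$ plain iterations, with the courier in the middle of its own arc.
3. Next there is an exchange between $G_k$ and $G_0$, in which the courier is again the visitor.
4. Finally, for each $j=1,\dots,k$, there are $R$ defective exchanges between $G_{j-1}$ and $G_j$. Each is followed by $J-1$ plain iterations.

All agents are *fresh* at the start of the round. An agent stops being fresh after an iteration in which it has a neighbor that is not fresh or belongs to another group. The degrees, the length of the round and the number of links between groups do not depend on $\nu$. The number of agents that stop being fresh is therefore bounded independently of $\nu$.

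For large $\nu$ we can thus place the agents so that, at each iteration, all of the following, except the courier, are fresh:

- the ends of links between different groups;
- the ends of links with non-symmetric weights;
- the neighbors of the courier, during the first $r+1$ iterations.

Fix such a round, and let $\Phi$ be its transition matrix.

*Step 3: The expected dynamics.* In each round, independently, relabel the agents by a uniformly random permutation that preserves the groups. On a state that is constant on groups, the expected transition matrix acts by applying $\Phi$ and then averaging within each group.

Let $\boldsymbol\xi_I$ be the common initial state of group $I$. Let $u_I(t)$ be the sum of the inputs of its agents after $t$ iterations of the round. The new average is
$$\mathbf F^\ell\boldsymbol\xi_I+\frac1{m_I\nu}\sum_{t=0}^{\ell-1}\mathbf F^{\ell-1-t}\mathbf b\,u_I(t).$$
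Links inside a group do not contribute to $u_I(t)$. The symmetric ones cancel, and the others join fresh agents, whose states are equal.

A fresh agent of $I$ has state $\mathbf F^t\boldsymbol\xi_I$, and the courier hears only fresh agents until its second exchange is over. Hence $u_I(t)$ is a linear function of $\boldsymbol\xi$ that does not depend on $\nu$. The expected round is
$$\bar\Phi=\mathbf I\otimes\mathbf F^\ell+\nu^{-1}\mathbf E,$$
with $\mathbf E$ independent of $\nu$.

For groups at rest at values $x_I$, define the matrix $\mathbf B$ by $\sum_tu_I(t)=-(\mathbf B\mathbf x)_I$. Then $\mathbf B\mathbf 1=0$ and, with $\mathbf M=\operatorname{diag}(m_I)$,
$$(\mathbf I\otimes\mathbf w^\top)\,\mathbf E\,(\mathbf I\otimes\mathbf e)=-g\,\mathbf M^{-1}\mathbf B.\tag{8}$$
Sorting the links between groups by their origin, we obtain
$$\mathbf B=\ell a\,\mathbf L_0+R\,\mathbf L_1+\mathbf B_c .$$
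Here $\mathbf L_0$ is the Laplacian of the cycle of all the groups. The matrix $\mathbf B_c$ comes from the two exchanges of the courier and involves only $G_0$, $G_k$ and $Y$. The matrix $\mathbf L_1$ acts on $G_0,\dots,G_k$ by
$$(\mathbf L_1\mathbf x)_j=p(x_j-x_{j-1})+p'(x_j-x_{j+1}),$$
where terms with an index out of range are omitted.

*Step 4: The matrix (8) has a positive eigenvalue.* On $G_0,\dots,G_k$, the matrix $\mathbf L_1$ has right null vector $\mathbf 1$ and left null vector $\pi_j=(p'/p)^j$. Its other eigenvalues are positive. Its adjugate is therefore $c_1\mathbf 1\boldsymbol\pi^\top$ with $c_1>0$.

Let $\mathbf B_c'$ be the block of $\mathbf B_c$ on these groups. To compute $\mathbf B'_c\mathbf 1$, put every $G_j$ at rest at $1$ and $Y$ at rest at $0$. The first exchange gives $G_k$ the total input $-2(1-\epsilon)$. By (5), the courier reaches the second exchange with the value $1+|h_r|$. That exchange gives $(1-\epsilon)|h_r|$ to $G_0$ and the opposite amount to $G_k$. Thus
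$$\boldsymbol\pi^\top\mathbf B_c'\mathbf 1=-(1-\epsilon)\Big(|h_r|-(p'/p)^k\,(2+|h_r|)\Big).$$
Choose $k$ so that this is negative. Since
$$\det(R\mathbf L_1+\mathbf B_c')=c_1R^k\,\boldsymbol\pi^\top\mathbf B_c'\mathbf 1+O(R^{k-1}),$$
we can choose $R$ so that this determinant is negative. This fixes $\ell$.

Let $C_I$ be the determinant of $\mathbf B$ with row and column $I$ deleted. To evaluate $C_Y$ we eliminate the buffers. Their block is positive definite, and a chain of $L$ unit conductances is equivalent to one conductance $1/L$. The Schur complement is
$$R\mathbf L_1+\mathbf B_c'+\frac{\ell a}{L}\,\mathbf L',$$
where $\mathbf L'$ is the Laplacian of the cycle of main groups with row and column $Y$ deleted. Choose $L$ so large that its determinant is negative. Then $C_Y<0$.

The matrix $\mathbf B$ does not depend on $m$, so we can choose $m$ with $\sum_Im_IC_I<0$. The polynomial
$$\det(\zeta\mathbf M+\mathbf B)=\zeta\sum_Im_IC_I+O(\zeta^2)$$
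is then negative for small $\zeta>0$, and it is positive for large $\zeta$. Hence $-\mathbf M^{-1}\mathbf B$ has an eigenvalue $\zeta>0$.

*Step 5: Divergence.* The eigenvalue $1$ of $\mathbf I\otimes\mathbf F^\ell$ is semisimple. Its first-order perturbations are the eigenvalues of the compression (8) [17, Ch. II]. So $\bar\Phi$ has an eigenvalue $1+g\zeta/\nu+o(1/\nu)$, whose modulus exceeds $1$ for large $\nu$.

Let $\boldsymbol\psi_\nu$ be a corresponding unit left eigenvector. Along a subsequence it converges to a left eigenvector of $\mathbf I\otimes\mathbf F^\ell$ for the eigenvalue $1$. The limit has the form $\boldsymbol\psi\otimes\mathbf w$ with $\boldsymbol\psi\neq0$.

Take as initial condition the indicator $\mathbf x$ of a group $I$ with $\psi_I\ne0$. As initial block, take one randomly relabeled plain iteration. By (4), the expected state after it is $\mathbf x\otimes\mathbf e_0+O(1/\nu)$. Its product with $\boldsymbol\psi_\nu$ tends to $\psi_I\neq0$ along the subsequence. For some $\nu$ the expected state therefore grows exponentially, and Lemma 3.3 completes the proof. ∎

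### B. Proof of Theorem 4.4

Choose $\Delta\ge2$ with $1/(\Delta+1)<\lambda_M$. Lemma 3.2 and Theorem 4.2 give an eventually periodic sequence $\mathbf P(n)$ of rational stochastic matrices, of some order $N_0$, for which (1) diverges exponentially. Add an isolated agent $0$ with initial value $0$.

Exponential growth persists under small changes of the finitely many matrices $1\oplus\mathbf P(n)$. Indeed, the state at the start of the periodic part has a nonzero spectral projection onto the eigenvalues of the period map outside some circle of radius greater than $1$. The circle can be chosen to contain no eigenvalue, and then this projection is continuous in the matrices.

Let $m$ be a large integer, and let $D$ be a large multiple of the denominators of all the entries. Take disjoint sets $V_0$ and $V_{i,l}$, for $1\le i\le N_0$ and $1\le l\le m$, each with $D^{m+1}$ vertices. For each matrix $\mathbf P=[p_{ij}]$ of the sequence, form the graph with

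- all the links inside $V_0$;
- a $p_{ij}D^l$-regular bipartite graph between $V_{i,l}$ and $V_{j,l+1}$, for all $i,j$ and $l<m$;
- a $D^m$-regular bipartite graph between $V_{i,m}$ and $V_0$, for all $i$.

This graph is connected. Call $l$ the level of $V_{i,l}$, and regard $V_0$ as level $m+1$. A vertex of level $l\le m$ has $D^l$ neighbors in the next level. Every vertex of level $l$ has at most $N_0D^{l-1}$ neighbors in the previous one. Its degree plus one is thus between $D^l$ and $D^l(1+(N_0+1)/D)$.

*Eigenvalues.* The equal-neighbor matrix is similar to the symmetric matrix with entries $((d_u+1)(d_v+1))^{-1/2}$ on the links and the diagonal. Its block on $V_0$ is positive semidefinite of rank one. The other diagonal blocks have norm at most $1/D$. The block between levels $l$ and $l+1$ has norm at most
$$\frac{\sqrt{D^l\cdot N_0D^l}}{\sqrt{D^l\cdot D^{l+1}}}=\sqrt{N_0/D}.$$
By Weyl's inequalities, all the eigenvalues except the largest have modulus at most $2\sqrt{N_0/D}+1/D$. This is less than $\lambda$ for large $D$.

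*Divergence.* At each iteration, independently, relabel the agents uniformly within the groups $V_0$ and $V_i=\bigcup_lV_{i,l}$. Start from a state that is constant on groups. The expected state then follows (1) with the matrices $\bar{\mathbf P}(n)$, where $\bar p_{ij}$ is the total weight that a vertex of $V_i$ gives to $V_j$, averaged over $V_i$.

The degree counts give
$$\bar{\mathbf P}(n)=1\oplus\mathbf P(n)+O(1/m+1/D),$$
with a constant that depends only on $N_0$. For large $m$ and $D$ the expected state grows exponentially. Lemma 3.3 applies, with one period as the repeated block. ∎

### C. Proof of Theorem 5.3

Fix $r$ with $h_r<0$, and put $a=(1-\epsilon)/2$. Let $N=2k$ and $\delta=\Lambda/k\le1/2$, where $\Lambda$ is a large constant and $k$ is large in terms of $\Lambda$. The positive constants $C$ and $c_0$, and those in the $O(\cdot)$ terms, depend only on $\epsilon,\lambda_m,\lambda_M$. They may change from line to line.

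Label the agents $\pm1,\dots,\pm k$. All our matrices commute with the reflection $j\mapsto-j$. We use odd states and identify them with their restrictions to $1,\dots,k$, with the norm $\|\mathbf s\|^2=k^{-1}\sum_j|\mathbf s_j|^2$. The construction alternates two phases.

*Step 1: The drift phase.* This phase has $k^2$ iterations on the path $-k,\dots,-1,1,\dots,k$. Link $j\ge1$ joins $j$ and $j+1$, and link $0$ joins $-1$ and $1$.

At each iteration, draw a parity uniformly and independently. Links of that parity have conductance $a$, and the others have conductance $a/2$. Agents of that parity have gain $1$, and the others have gain $1-\delta$. The weight $a_{ij}$ is the gain of $i$ times the conductance of the link. The negative half is the mirror image. These matrices satisfy the requirements of the theorem with $C_*=2\Lambda$.

The expected outward and inward weights are $p=a(3-\delta)/4$ and $p'=a(3-2\delta)/4$. Their ratio $q=p/p'$ satisfies
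$$1+\delta/3\le q\le1+\delta/2,\qquad e^{\Lambda/4}\le q^k\le e^{\Lambda/2}.$$
Let $\pi_j$ be proportional to $q^j$, with $\sum_{j=1}^k\pi_j=1$. For large $\Lambda$ we have $\pi_j\le\delta$ for all $j$, and $k\pi_1\le\Lambda e^{-\Lambda/4}$.

On odd vectors, $\mathbf I-\mathbb E\mathbf A$ is self-adjoint for the inner product with weights $\pi_j$. Its quadratic form is
$$\sum_{j<k}\pi_j\,p\,(x_{j+1}-x_j)^2+2\pi_1p'x_1^2 .$$
Denote its eigenvalues by $0<\mu_1\le\dots\le\mu_k\le2(1-\epsilon)$. Without the last term we have a reflecting biased walk, with eigenvalues $0$ and $p+p'-2\sqrt{pp'}\cos(i\pi/k)$ for $1\le i<k$. Hence
$$\mu_2\ge(\sqrt p-\sqrt{p'})^2\ge c_0\delta^2 .$$
The test vector $1-q^{1-j}$ has squared weighted norm at least $1-2k\pi_1\ge1/2$. Its quadratic form is at most $p\pi_1(1-1/q)$. Therefore
$$\mu_1\le2p\pi_1(1-1/q),\qquad k^2\mu_1\le C\Lambda^2e^{-\Lambda/4}.\tag{9}$$

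Let $\boldsymbol\phi$ be the positive eigenvector of $\mu_1$, with $\phi_k=1$. Summing the eigenvalue equations with the weights $\pi_i$ over $i>j$ gives
$$\pi_j\,p\,(\phi_{j+1}-\phi_j)=\mu_1\sum_{i>j}\pi_i\phi_i .$$
So $\boldsymbol\phi$ is increasing and, by (9), its increments are at most $2(1-1/q)q^{1-j}$. It follows that
$$0\le1-\phi_j\le2q^{1-j},\qquad \sum_j\pi_j\phi_j^2=1-O(e^{-c_0\Lambda}).\tag{10}$$

*Step 2: The expected drift phase is almost a projection.* On the mode $\mu$, the expected state is multiplied by $\mathbf F_\mu=\mathbf F-\mu\mathbf b\mathbf f^\top$. Its characteristic polynomial is $t^2-(1+\beta-\alpha\mu)t+\beta$. Both roots are inside the unit circle for $0<\mu<2-\lambda_M-\lambda_m$.

The hypothesis $(1-\epsilon)\theta<1$ and the inequality between the harmonic and arithmetic means give $2(1-\epsilon)<2-\lambda_M-\lambda_m$. Near $\mu=0$ the roots are $1-g\mu+O(\mu^2)$ and $\beta+O(\mu)$, which are distinct. Using compactness away from $0$, we obtain
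$$\|\mathbf F_\mu^t\|\le Ce^{-c_0\mu t},\qquad \|\mathbf F_\mu^t-\mathbf e\mathbf w^\top\|\le C(\mu t+\beta^t)$$
for $0\le\mu\le2(1-\epsilon)$. The second bound follows from the first by writing $\mathbf F_\mu^t-\mathbf F^t$ as a telescoping sum.

Define
$$\chi(\mathbf s)=\frac{\sum_j\pi_j\phi_j\,\mathbf w^\top\mathbf s_j}{\sum_j\pi_j\phi_j^2}.$$
Since $k\pi_j\le\Lambda$, we have $|\chi(\mathbf s)|\le C\Lambda\|\mathbf s\|$. The expected transition matrix $\Phi_d$ of the phase satisfies
$$\|\Phi_d\mathbf s-\chi(\mathbf s)\,\boldsymbol\phi\otimes\mathbf e\|\le Ce^{-c_0\Lambda}\|\mathbf s\|.\tag{11}$$
Indeed, the error in the first mode is at most $C\Lambda(k^2\mu_1+\beta^{k^2})\|\mathbf s\|$. The other modes contribute at most $Cq^{k/2}e^{-c_0\Lambda^2}\|\mathbf s\|$, where $q^{k/2}$ accounts for the change between the weighted and unweighted norms.

*Step 3: The overshoot phase.* Split $1,\dots,k$ into consecutive sets $B_0,\dots,B_{r+1}$. All except $B_0$ have size $\lfloor k/(r+2)\rfloor$. This phase has $r+1$ iterations on mirror-symmetric paths, with all link weights equal to $a$.

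In the first iteration, the central segment of the path alternates agents of $B_1$ and $-B_1$. In iteration $t=2,\dots,r+1$, one segment alternates agents of $B_1$ and $B_t$, and its mirror image does the same for $-B_1$ and $-B_t$. Every other set occupies a segment of its own. The transition matrix $\Phi_o$ of this phase has norm at most $C$, both in our norm and in the maximum norm.

Apply $\Phi_o$ to $\boldsymbol\phi\otimes\mathbf e$. At most $C$ agents are influenced by the ends of the segments, and their total weight $\pi$ is $O(\delta)$. Consider the remaining agents of $B_1,\dots,B_{r+1}$. By (10), up to errors $O(e^{-c_0\Lambda})$, they behave as follows.

- For $t\ge2$, the agents of $B_t$ stay at rest at $1$ until iteration $t$.
- The agents of $B_1$ start at rest at $1$, hear $-1$ once, and then hear $1$. After $r$ iterations their value is $1-2h_r=1+2|h_r|$.
- The agents of $B_{r+1}$ hear this value in the last iteration. They finish with $\mathbf w^\top\mathbf s_j=\rho$, where $\rho=1+2g(1-\epsilon)|h_r|>1$.

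The total weight $\pi$ outside $B_{r+1}$ is $O(e^{-c_0\Lambda})$. Therefore
$$\chi\big(\Phi_o(\boldsymbol\phi\otimes\mathbf e)\big)=\rho+O(e^{-c_0\Lambda}+\delta).\tag{12}$$

*Step 4: Divergence.* Consider states of the form $\sigma(\boldsymbol\phi\otimes\mathbf e+\boldsymbol\eta)$ with $\sigma>0$ and $\|\boldsymbol\eta\|\le\Lambda^{-2}$. By (11) and (12),
$$\Phi_d\Phi_o(\boldsymbol\phi\otimes\mathbf e+\boldsymbol\eta)=\big(\rho+O(1/\Lambda+\delta)\big)\,\boldsymbol\phi\otimes\mathbf e+O(e^{-c_0\Lambda}).$$
Fix $\Lambda$ large, and then take any sufficiently large $k$. The map $\Phi_d\Phi_o$ preserves this set of states and multiplies $\sigma$ by at least $(1+\rho)/2$. By (10), the norm of such a state is at least $\sigma/2$.

Finally, take $\mathbf x(0)=\boldsymbol\phi$ and an initial block of $1+k^2$ drift iterations. By (4), the expected state after this block is
$$\boldsymbol\phi\otimes\mathbf F_{\mu_1}^{k^2}(\mathbf e_0-\mu_1\mathbf b)=\boldsymbol\phi\otimes\mathbf e+O(e^{-c_0\Lambda}),$$
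which has the required form. The expected state grows exponentially when the two phases are repeated, and Lemma 3.3 gives the eventually periodic sequence. ∎
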